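# The Monte Carlo rate in decomposition-based uncertainty analysis of generic feed-forward systems with square-integrable importance weights

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Decomposition lets each component of a system be sampled separately. Known guarantees of the Monte Carlo rate for recombining such samples require smoothness that grows with the number of coupling variables. This paper shows that generic systems need no smoothness. We consider feed-forward systems of measurable components, with bounded finite-dimensional coupling inputs and a bounded quantity of interest. Each component reads its inputs through a fixed affine map, called its calibration, which the method does not know. Suppose the second moments of the importance weights are locally integrable over the calibrations. Then, for almost every calibration, an estimator using about $n$ offline runs per component has root-mean-square error $O(n^{-1/2})$, in every dimension. Up to a term that a design parameter makes arbitrarily small, its asymptotic mean-square error is at most the largest importance weight times that of system-level Monte Carlo simulation. For randomly drawn calibrations, we also prove a finite-sample bound in terms of effective sample sizes, polynomial in the number of components for fixed dimension. Genericity cannot be dropped: on some smooth systems with perfect proposals, every decomposed method needs exponentially many runs.

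KEY WORDS: uncertainty propagation; decomposition; importance sampling; effective sample size; smoothed analysis; Radon transform

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $M$, $n$ | Number of components; nominal number of runs per component |
| $X_m,U_m,Y_m$ | Interface input, private input, and output of Component $m$ |
| $d_m$, $d$ | Dimension of $X_m$; largest such dimension |
| $\theta=(A_m,b_m)_m$ | Calibration |
| $q_m$, $\chi_m$ | Target density of $X_m$; its squared $L^2$ norm |
| $\varphi$, $\Psi$ | Quantity of interest; its mean |
| $K_m$, $H_m$, $L$ | Kernel; its support radius; bandwidth parameter |
| $\mathcal F$ | Fourier transform |

## 1. INTRODUCTION

The models that make up an engineered system often belong to different teams and cannot conveniently be run together. Amaral, Allaire and Willcox [1] proposed sampling each component offline from a proposal distribution, then reconciling the samples online with importance weights. They proved convergence in distribution for feed-forward systems of piecewise smooth, piecewise one-to-one components. They gave no rate, and they identified irregular components and the dimension of the density estimation step as obstacles. They also observed a loss of accuracy relative to system-level simulation and suggested monitoring it through the effective sample size.

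Later work extended the approach to partial differential equations [2] and constructed weights without density estimation [3]. Other methods iterate between component analyses [4], combine component surrogates [5], or propagate bounds on distributional discrepancies [6].

Rates are best understood for a single interface, where the task is to estimate a mean under covariate shift. Nearest-neighbor matching can have bias of order $n^{-1/d}$ [7]. Holzmann and Meister [8] obtain the rate $n^{-1/2}$ when the response has Hölder smoothness at least $d/2$, and show that this rate cannot hold uniformly without smoothness. For related quadratic and bilinear functionals, the minimax threshold is an average smoothness of $d/4$ [9, 10]. These results suggest that rough components with many coupling variables are beyond the reach of decomposition.

This paper shows that the loss of rate requires an exceptional alignment between components. Take any feed-forward system of measurable components with bounded interface inputs, and any bounded quantity of interest. Let each component read its inputs through a fixed affine calibration. We prove four results.

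1. If the second moments of the importance weights are locally integrable in the calibration, the Monte Carlo rate holds for almost every calibration. The asymptotic constant is identified up to an arbitrarily small term (Theorem 1).
2. On average over calibrations of size $\sigma$, the effective sample sizes bound the error. For fixed $d$, the bound is polynomial in $M$ and $1/\sigma$ and contains no Lipschitz constants (Theorem 2).
3. Under the same moment condition, a generic gain and offset on each scalar input suffice for the Monte Carlo rate up to logarithms (Theorem 3).
4. Without genericity, the cost can be exponential in $M$, even for smooth components whose proposals equal their targets (Theorem 4).

The mechanism is simple. As a function of one calibration, the system mean is the integral of an $L^2$ function over a $d$-dimensional plane in $\mathbb R^{2d}$. This transform gains $d/2$ derivatives. At the sample spacing $n^{-1/d}$, that gain is worth exactly $n^{-1/2}$.

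The notions of genericity come from prevalence [11] and smoothed analysis [12]. The smoothing property of plane transforms is classical [13], and our finite-sample argument follows the energy method for projections [14, 15]. Random dilations and shifts give a related gain in numerical integration [16]. Undersmoothed kernel estimators of functionals [17] and variance reduction by recombining independent samples [18] are also known. The contribution here is to show that these effects remove the smoothness requirement for a whole network of unknown components.

Section 2 states the problem, and Section 3 gives the method. Section 4 contains the convergence analysis and the *a posteriori* indicator. Section 5 gives lower bounds, and Section 6 concludes.

## 2. PROBLEM STATEMENT

**Definition 1**

A *feed-forward system* has a system input $Z_0\sim\mu$ and private inputs $U_m\sim\nu_m$, all independent. For $m=1,\dots,M$,

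$$X_m=x_m(Z_{m-1})\in[0,1]^{d_m},\qquad Y_m=g_m(X_m,U_m),\qquad Z_m=(Z_{m-1},Y_m),$$

where $d_m\ge1$. The wiring maps $x_m$ are known. The components $g_m$ are black boxes defined for interface inputs in $\mathbb R^{d_m}$. All spaces are standard Borel and all maps are Borel. We wish to estimate $\Psi=\mathbb E\varphi(Z_M)$ for a known function $\varphi$ with $|\varphi|\le1$.

Typically, $x_m$ selects and rescales some system inputs and upstream outputs. Shared inputs and reconverging paths are allowed. Private inputs may be absent or may be random fields. Their laws are fixed offline, whereas $\mu$, $\varphi$ and the wiring are needed only online.

**Definition 2**

Fix nominal Borel components $f_m$. A *calibration* is a list $\theta=(A_m,b_m)_{m\le M}$ of $d_m\times d_m$ matrices and $d_m$-vectors. It defines the system with components

$$g_m(x,u)=f_m(A_mx+b_m,u).\tag{1}$$

The calibration is the same in every run, so a deterministic, discontinuous component remains deterministic and discontinuous. The method evaluates only $g_m$. It estimates the mean $\Psi(\theta)$ of the calibrated system.

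We use uniform proposals, so the importance weight of Component $m$ is the target density $q_m$ of $X_m$. Put $\chi_m(\theta)=\int q_m^2$, with $\chi_m=\infty$ if there is no density.

**Assumption 1**

The functions $\chi_1,\dots,\chi_M$ are locally integrable on an open set $\mathcal O$ of calibrations.

This is the finite-variance condition of importance sampling, imposed on a neighborhood. It requires no continuity. Section 5 includes deterministic, strongly expanding systems that satisfy it.

Throughout, $C$ denotes constants depending only on $d=\max_m d_m$. Constants $C'$ may depend on other fixed data, but not on $n$.

## 3. DECOMPOSITION-BASED ESTIMATION

We retain the offline and online phases of [1]. The weights use a bandwidth proportional to the sample spacing, and dependence is resolved without estimating joint densities.

### 3.1. Local uncertainty analysis

Let $R=c_d\sqrt M$ and $L\ge c_dM$, where $c_d\ge2$ is chosen in Lemma 1. Set

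$$\ell_m=n^{-1/d_m},\qquad H_m=dRL\,\ell_m .$$

**Algorithm 1: Offline sampling of Component $m$.** Tile $\mathbb R^{d_m}$ by cubic cells of side $\ell_m$. For each cell $j$ meeting $[-H_m,1+H_m]^{d_m}$, draw a uniform point $S_{m,j}$ in the cell and a private input $U_{m,j}\sim\nu_m$. Record $Y_{m,j}=g_m(S_{m,j},U_{m,j})$. All draws are independent.

This is stratified sampling [19]. It uses at most $n(1+4H_m)^{d_m}=n(1+o(1))$ runs.

### 3.2. Sample weighting

Fix a smooth, even probability density $h$ supported in $[-1,1]^{d_m}$, and write $h_s(t)=s^{-d_m}h(t/s)$. With $r_0=1$ and $r_i=iR$ for $1\le i\le d$, define

$$K_m=\sum_{i=0}^d\alpha_i\,h_{r_iL\ell_m},\qquad \alpha_i=\prod_{l\ne i}\frac{r_l^2}{r_l^2-r_i^2},\qquad \lambda_{m,j}(x)=\frac{K_m(S_{m,j}-x)}{n}.\tag{2}$$

The kernel has high order but little negative mass, so signed weights do not accumulate along the system.

**Lemma 1**

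For $c_d$ sufficiently large, the following hold.

(a) $K_m$ has integral one, is supported in $[-H_m,H_m]^{d_m}$, and satisfies $|K_m|\le Cn/L$.

(b) $\|K_m\|_1\le2^{1/M}$. For every sample and every $x\in[0,1]^{d_m}$, the sum $\sum_j|\lambda_{m,j}(x)|$ lies in $[2^{-1/M},2^{1/M}]$.

(c) $|\mathcal FK_m(\eta)-1|+|\eta\cdot\nabla\mathcal FK_m(\eta)|\le C\min(1,H_m|\eta|)^{d_m}$.

*Proof*

Lagrange interpolation at the nodes $r_i^2$ gives $\sum_i\alpha_i=1$ and $\sum_i\alpha_ir_i^{2l}=0$ for $1\le l\le d$. For $i\ge1$, the factor $l=0$ in $\alpha_i$ is $O(R^{-2})$, and the other factors do not depend on $R$. Hence $\sum_i|\alpha_i|\le1+CR^{-2}$. This gives (a) and the bound on $\|K_m\|_1$.

The function $h_s$ has Lipschitz constant at most $Cs^{-d_m-1}$. For $s\ge\ell_m$, the cells meeting its support have total volume at most $(4s)^{d_m}$. Thus the Riemann sum $n^{-1}\sum_jh_s(S_{m,j}-x)$ is within $C\ell_m/s$ of one. Consequently,

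$$1-C/L\le\sum_j|\lambda_{m,j}(x)|\le(1+CR^{-2})(1+C/L),$$

which proves (b).

The moments of $K_m$ of degrees $1,\dots,2d+1$ vanish, so Taylor's theorem gives (c) when $H_m|\eta|\le1$. Otherwise, use the boundedness of $\mathcal Fh$ and $\eta\cdot\nabla\mathcal Fh$. □

### 3.3. Accounting for dependence

For a bounded function $V$ of $Z_m$, define

$$T_mV(z)=\int V\big(z,g_m(x_m(z),u)\big)\,\nu_m(du),\qquad \hat T_mV(z)=\sum_j\lambda_{m,j}(x_m(z))\,V(z,Y_{m,j}).$$

Then $\Psi=\mu T_1\cdots T_M\varphi$. Our estimator is

$$\hat\Psi=\mu\hat T_1\cdots\hat T_M\varphi .\tag{3}$$

When $\varphi$ depends only on $Y_M$, this is a weighted sum over the last component's samples. Each weight is $1/n$ times a kernel estimate of the target density.

**Algorithm 2: One online virtual run.** Draw $z\sim\mu$ and set $W=1$. For $m=1,\dots,M$:

1. Compute $x=x_m(z)$ and $\Lambda=\sum_j|\lambda_{m,j}(x)|$.
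2. Select $j$ with probability $|\lambda_{m,j}(x)|/\Lambda$.
3. Multiply $W$ by $\Lambda\,\mathrm{sign}\,\lambda_{m,j}(x)$ and append $Y_{m,j}$ to $z$.

Return $W\varphi(z)$.

Given the offline data, the returned value has mean $\hat\Psi$ and absolute value at most 2. Averaging $n'$ virtual runs therefore adds at most $4/n'$ to the mean-square error. Virtual runs evaluate no component, and we analyze $\hat\Psi$ itself.

### 3.4. Mean and variance

Let $\bar T_m=\mathbb E\hat T_m$. Put $\rho_m=\mu T_1\cdots T_m$ and $V_m=T_{m+1}\cdots T_M\varphi$, and define barred and hatted versions in the same way. By Lemma 1, all these measures have total variation at most 2, and all these functions are bounded by 2. Write

$$\theta\oplus t=(A_m,b_m+A_mt_m)_m,\qquad \mathbf K(t)=\prod_mK_m(t_m).$$

For a finite signed measure $\rho$, let $[\rho]_m$ be the $L^2$ norm of $s\mapsto\int|K_m(s-x_m(z))|\,|\rho|(dz)$.

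**Lemma 2**

For every $\theta$,

$$\mathbb E\hat\Psi=\int\Psi(\theta\oplus t)\mathbf K(t)\,dt,\qquad \hat\Psi-\mathbb E\hat\Psi=\sum_m\bar\rho_{m-1}(\hat T_m-\bar T_m)\hat V_m,\tag{4}$$

and the terms of the sum are uncorrelated. If $V$ is a random function independent of the samples of Component $m$, then

$$\mathbb E\big(\rho(\hat T_m-\bar T_m)V\big)^2\le n^{-1}[\rho]_m^2\,\sup_z\mathbb EV(z)^2 .\tag{5}$$

Moreover,

$$[\rho]_m\le\|K_m\|_2\|\rho\|_{TV},\qquad [\bar\rho_{m-1}]_m\le\int\chi_m(\theta\oplus t)^{1/2}|\mathbf K(t)|\,dt .\tag{6}$$

*Proof*

By (1), shifting the input of $g_m$ by $t_m$ is the same as shifting $b_m$ by $A_mt_m$. Hence $\bar T_m=\int T_m^{\theta\oplus t}K_m(t_m)\,dt_m$. Independence gives the first identity in (4), and telescoping gives the second. The $m$th term uses only the samples of Components $m,\dots,M$ and has mean zero given the later ones. The terms are therefore uncorrelated.

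Given $V$, the contributions of different cells to $\rho\hat T_mV$ are independent. Bound each variance by a second moment and apply Minkowski's inequality to the integral over $z$. Since $S_{m,j}$ has density $n$ on its cell, summing over cells gives (5).

The bounds (6) follow from the inequalities of Minkowski and Young, together with $\|K_l\|_1\ge1$. □

## 4. CONVERGENCE ANALYSIS AND A POSTERIORI INDICATOR

By (4), the bias is governed by the regularity of $\Psi$ in the offsets $b=(b_m)_m$. We establish that regularity first.

### 4.1. Smoothing by calibration

Fix a component, drop its subscript, and put $k=d_m$. Given a finite signed measure $\rho$, a function $|V|\le1$, and a radius $a$, define

$$F(z,v)=\mathbf 1_{\{|v-x(z)|_\infty\le a\}}\int V(z,f(v,u))\,\nu(du),\qquad \Phi(A,b)=\int F(z,Ax(z)+b)\,\rho(dz).$$

Then $\|F(z,\cdot)\|_2^2\le(2a)^k$. Also, $\Phi(A,b)=\rho TV$ whenever $|Ax+b-x|_\infty\le a$ throughout the unit cube. The Fourier transform in $b$ is

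$$\mathcal F\Phi(A,\xi)=\int e^{i(A^T\xi)\cdot x(z)}\,\mathcal FF(z,\xi)\,\rho(dz).\tag{7}$$

**Lemma 3**

Suppose Assumption 1 holds. Let $\mathcal A\times\mathcal B\subset\mathcal O$ be a compact box, and let $\zeta(b)$ be smooth and supported in $\mathcal B$. Then

$$\int_{\mathcal A}\int w(\xi)\,|\mathcal F(\zeta\Psi)(A,\xi)|^2\,d\xi\,dA<\infty,\qquad w(\xi)=\sum_m(1+|\xi_m|)^{d_m}.\tag{8}$$

If the $A_m$ are restricted to be diagonal, and Assumption 1 holds in that parameter space, then (8) holds with $w(\xi)=\sum_m\prod_r(1+|\xi_{m,r}|)$.

*Proof*

Fix all calibrations except the $m$th. Take $\rho=\rho_{m-1}$ and $V=V_m$, neither of which depends on $(A_m,b_m)$. Choose $a$, depending only on the box, so that $\Phi=\Psi$ there. Put

$$\Gamma(x,\xi)=q_m(x)\,\mathbb E[\mathcal FF(Z_{m-1},\xi)\mid X_m=x].$$

Jensen's inequality and Plancherel's theorem give $\iint|\Gamma|^2\le C'\chi_m$. Equation (7) becomes

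$$\mathcal F\Phi(A,\xi)=\int e^{i(A^T\xi)\cdot x}\,\Gamma(x,\xi)\,dx .$$

For $\xi\neq0$, the map $A\mapsto A^T\xi$ sends Lebesgue measure on a bounded set of matrices to a measure with density at most $C'|\xi|^{-k}$. Indeed, after a rotation, $A^T\xi$ is $|\xi|$ times one row of $A$. Plancherel's theorem in $x$ now gives

$$|\xi|^k\int|\mathcal F\Phi(A,\xi)|^2\,dA\le C'\int|\Gamma(x,\xi)|^2\,dx .\tag{9}$$

By Cauchy–Schwarz, the same bound holds without the factor $|\xi|^k$.

For diagonal $A$, take $I\subset\{1,\dots,k\}$ and substitute $\eta_r=A_{rr}\xi_r$ for $r\in I$. Apply Plancherel's theorem in those coordinates of $x$ and Cauchy–Schwarz in the others. This gives (9) with $\prod_{r\in I}|\xi_r|$ in place of $|\xi|^k$. Sum over $I$.

In both cases, the resulting weight $w_m$ satisfies $w_m(\xi+\eta)\le w_m(\xi)(1+|\eta|)^k$. Multiplication by $\zeta$ is therefore bounded in the weighted norm. Integrate over $\xi$ and the remaining calibrations, using Assumption 1. Finally, apply Plancherel's theorem in the remaining offsets and sum over $m$. □

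### 4.2. Convergence

Write $\varphi$ also for $\varphi(Z_M)$, and define

$$\Delta_m=\mathbb E[\varphi\mid X_m,U_m]-\mathbb E[\varphi\mid X_m],\qquad \tau^2=\sum_m\mathbb E\big[q_m(X_m)\Delta_m^2\big].$$

**Theorem 1**

Suppose Assumption 1 holds, and fix $L\ge c_dM$. For Lebesgue-almost every $\theta\in\mathcal O$, the bias of $\hat\Psi$ is $o(n^{-1/2})$ and

$$\limsup_{n\to\infty}\Big|\sqrt{n\,\mathbb E(\hat\Psi-\Psi)^2}-\tau\Big|\le C\Big(\frac ML\sum_m\chi_m\Big)^{1/2}.\tag{10}$$

The constant $\tau$ is finite. If the weights are bounded, then

$$\tau^2\le\max_m\|q_m\|_\infty\operatorname{Var}\varphi .\tag{11}$$

Plain system-level Monte Carlo simulation has mean-square error $\operatorname{Var}\varphi/n$. For large $L$, the asymptotic price of decomposition is thus essentially at most the largest importance weight, whatever the topology, dimension and number of components.

*Proof*

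By a countable covering, it suffices to work in a box as in Lemma 3, at offsets $b$ near which $\zeta=1$. For almost every $A$, the matrices $A_m$ are invertible, the inner integral in (8) is finite, and each $\chi_m$ is locally integrable in $b$. Fix such an $A$.

*Step 1: bias.* Let $u=\zeta\Psi(A,\cdot)$. Regard $n$ as a positive real parameter in (2), and put

$$e_n(b)=\sqrt n\Big(\int u(b+At)\mathbf K(t)\,dt-u(b)\Big).$$

For large $n$, this is $\sqrt n$ times the bias. Its Fourier transform is $s_n\mathcal Fu$, where

$$s_n(\xi)=\sqrt n\Big(\prod_m\mathcal FK_m(A_m^T\xi_m)-1\Big).$$

Each $H_m^{d_m}$ is a constant multiple of $1/n$, so Lemma 1(c) gives

$$|s_n|+|n\partial_ns_n|\le C'\sqrt n\,\min(1,w(\xi)/n).$$

Since $\int_0^\infty\min(1,w/n)^2\,dn=2w$, Lemma 3 implies

$$\int\!\!\int_0^\infty\big(|e_n(b)|^2+|n\partial_ne_n(b)|^2\big)\frac{dn}{n}\,db<\infty .$$

For almost every $b$, the smooth function $\log n\mapsto e_n(b)$ therefore belongs to $H^1(\mathbb R)$, and so tends to zero at infinity. This use of a square function follows Stein [20].

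*Step 2: the leading variance.* Split the $m$th term of (4) as $D_m+D_m'$, where

$$D_m=\bar\rho_{m-1}(\hat T_m-\bar T_m)\bar V_m,\qquad D_m'=\bar\rho_{m-1}(\hat T_m-\bar T_m)(\hat V_m-\bar V_m).$$

The $D_m$ are independent. Each is the centered version of $n^{-1}\sum_jJ_n(S_{m,j},U_{m,j})$, with

$$J_n(s,u)=\int K_m(s-x_m(z))\,\bar V_m(z,g_m(s,u))\,\bar\rho_{m-1}(dz).$$

Work in $L^2(ds\times\nu_m)$, and let $\Pi_n$ project onto the functions of $s$ that are constant on cells. Then $n\mathbb ED_m^2=\|J_n-\Pi_nJ_n\|^2$.

Define

$$G^\theta(s,u)=q_m^\theta(s)\,\mathbb E^\theta[\varphi\mid X_m=s,U_m=u].$$

Its norm is at most $\chi_m^{1/2}$. Its inner product with a bounded test function $\psi$ is $\mathbb E^\theta[\varphi\,\psi(X_m,U_m)]$, which is measurable in $\theta$. The Hilbert space is separable, so $b\mapsto G^\theta$ is strongly measurable and locally integrable.

Expanding the barred operators as in Lemma 2 gives

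$$\langle J_n,\psi\rangle=\int\mathbb E^{\theta\oplus t}\big[\varphi\,\psi(X_m+t_m,U_m)\big]\mathbf K(t)\,dt .$$

Equivalently,

$$J_n=\int G^{\theta\oplus t}(\,\cdot-t_m,\cdot\,)\,\mathbf K(t)\,dt .\tag{12}$$

We use the Lebesgue differentiation theorem in the following form [21, Section 3.4]. If $G$ is a locally integrable Banach-valued function on a doubling metric measure space, then for almost every $c$ the average of $\|G-G(c)\|$ over shrinking balls centered at $c$ tends to zero.

The boxes $\prod_m[-H_m,H_m]^{d_m}$ are balls for the metric $\max_m(|t_m|_\infty/(dRL))^{d_m/d}$, for which Lebesgue measure is doubling. The kernel $|\mathbf K|$ is bounded by $C'$ divided by the volume of its box. After substituting $b=Ac$, the theorem and the continuity of translations in $L^2$ show from (12) that $J_n\to G^\theta$ for almost every $b$.

The projections $\Pi_n$ converge strongly to integration over $u$. Hence

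$$n\mathbb ED_m^2\longrightarrow\Big\|G^\theta-\int G^\theta\,d\nu_m\Big\|^2=\mathbb E\big[q_m(X_m)\Delta_m^2\big]\le4\chi_m .$$

*Step 3: the remaining variance.* Apply (4)–(6) to the system started from a point mass at stage $m$. Since $\|K_l\|_2^2\le Cn/L$, we obtain

$$\sup_z\mathbb E\big(\hat V_m(z)-\bar V_m(z)\big)^2\le CM/L .$$

By (6) and the differentiation theorem, $\limsup_n[\bar\rho_{m-1}]_m\le2\chi_m^{1/2}$ almost everywhere. Thus (5) gives $\limsup_n n\mathbb E(D_m')^2\le CM\chi_m/L$. The $D_m'$ are uncorrelated, as in Lemma 2. The triangle inequality and Steps 1 and 2 now prove (10).

*Step 4: the constant.* The input $U_m$ is independent of $(Z_0,U_1,\dots,U_{m-1})$, which determines $X_m$. The $\Delta_m$ are therefore martingale differences, and hence orthogonal. Also, $\mathbb E[(\varphi-\Psi)\Delta_m]=\mathbb E\Delta_m^2$. Bessel's inequality gives $\sum_m\mathbb E\Delta_m^2\le\operatorname{Var}\varphi$, and (11) follows. □

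### 4.3. Finite samples and the *a posteriori* indicator

Let $\Theta_\sigma$ be the set of calibrations for which all entries of $A_m-I$ and $b_m$ lie in $[-\sigma,\sigma]$. Define two effective sample sizes by

$$\frac1{n_m^{\rm eff}}=\sum_j\mathbb P(X_m\in\text{cell }j)^2,\qquad \frac1{\hat n_m^{\rm eff}}=\sum_j\pi_{m,j}^2 .$$

Here $\pi_{m,j}$ is the probability, given the offline data, that the $m$th input of a virtual run lies in cell $j$. The second quantity is the indicator of [1] applied to cell masses. Algorithm 2 estimates it to any accuracy without further component runs.

The next result does not use Assumption 1.

**Theorem 2**

Let $0<\sigma\le1$ and $n\ge(dRL/\sigma)^d$. Draw $\theta$ once, uniformly from $\Theta_\sigma$. Given positive numbers $N_m$, let $\mathcal G$ be either of the events

$$\{n_m^{\rm eff}\ge N_m\text{ for all }m\},\qquad\{\hat n_m^{\rm eff}\ge N_m\text{ for all }m\}.$$

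Then, averaging over $\theta$ and the offline samples,

$$\mathbb E\big[(\hat\Psi-\Psi(\theta))^2\mathbf 1_{\mathcal G}\big]\le C\Big(\frac{RL}{\sigma}\Big)^d\Big(\sum_mN_m^{-1/2}\Big)^2.\tag{13}$$

In particular, for $L=c_dM$ and every $\kappa>0$,

$$\mathbb E\big[(\hat\Psi-\Psi(\theta))^2\mathbf 1_{\{\max_m\chi_m\le\kappa\}}\big]\le\frac{C\kappa\,M^{2+3d/2}}{\sigma^d\,n}.\tag{14}$$

*Proof*

Fix one component and use the notation of Section 4.1. The condition on $n$ ensures $H\le\sigma$. For fixed $\rho$ and $|V|\le1$, we claim that

$$\mathbb E\big(\rho(\hat T-T)V\big)^2\le C(RL/\sigma)^d\sum_jp_j^2,\qquad p_j=|\rho|\{z:x(z)\in\text{cell }j\}.\tag{15}$$

The expectation is over this component's calibration and samples. Put

$$\omega(r)=(1+\sigma r/H)^{-2k},\qquad \mathcal E=\iint\omega(|x(z)-x(z')|)\,|\rho|(dz)\,|\rho|(dz').$$

Index the cells by $\mathbb Z^k$. Moving a point within its cell changes $\omega$ by a bounded factor. Using $2p_ip_j\le p_i^2+p_j^2$, we get

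$$\mathcal E\le C\sum_{i,j}p_ip_j\,\omega(\ell|i-j|)\le C\Big(\frac{H}{\sigma\ell}\Big)^k\sum_jp_j^2 .$$

It therefore suffices to bound the variance and the mean squared bias by $C\mathcal E$.

For the variance, expand $[\rho]^2$ in (5). Only pairs with $|x(z)-x(z')|_\infty\le2H$ contribute, each by at most $\|K\|_2^2\le Cn$. The variance is thus at most $C\mathcal E$.

For the bias, choose the truncation radius $a=(2k+2)\sigma$. On $\Theta_\sigma$,

$$\rho(\bar T-T)V=\int\Phi(A,b+At)K(t)\,dt-\Phi(A,b).$$

The density of $b$ is at most $(2\sigma)^{-k}$, and $\|A\|\le C$. By Plancherel's theorem and Lemma 1(c), the mean squared bias is at most

$$C\sigma^{-k}\int\min(1,H|\xi|)^{2k}\;\mathbb E_A|\mathcal F\Phi(A,\xi)|^2\,d\xi .\tag{16}$$

The uniform density of $A$ is at most $C$ times the Gaussian density with mean $I$ and independent entries of variance $\sigma^2$. The integrand is nonnegative, so we may replace the uniform law by this Gaussian law. Under it,

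$$\big|\mathbb E_Ae^{i\xi\cdot A(x-x')}\big|=e^{-\sigma^2|\xi|^2|x-x'|^2/2}.$$

Expand the square in (16) using (7), and apply

$$\sup_\xi\,\min(1,H|\xi|)^{2k}e^{-\sigma^2|\xi|^2r^2/2}\le C\omega(r),\qquad \int|\mathcal FF(z,\xi)\,\mathcal FF(z',\xi)|\,d\xi\le C\sigma^k .$$

This bounds (16) by $C\mathcal E$ and proves (15).

Now telescope in two ways:

$$\hat\Psi-\Psi=\sum_m\rho_{m-1}(\hat T_m-T_m)\hat V_m=\sum_m\hat\rho_{m-1}(\hat T_m-T_m)V_m .$$

Use the first sum for the first event and the second sum for the second. In each term, the measure, the function and the relevant effective sample size are independent of the calibration and samples of Component $m$. We have $|\hat V_m|\le2$, and $|\hat\rho_{m-1}|$ is at most twice the law of the virtual run.

In the $m$th term, bound $\mathbf 1_{\mathcal G}$ by the indicator of its $m$th condition. Condition on all other components and apply (15). Minkowski's inequality gives (13).

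Finally, Cauchy–Schwarz on each cell gives $1/n_m^{\rm eff}\le\chi_m/n$, which proves (14). □

Take $L=c_dM$. By (13), the probability that every $\hat n_m^{\rm eff}$ is at least $N$ while the error exceeds $\varepsilon$ is at most

$$\frac{CM^{2+3d/2}}{\sigma^dN\varepsilon^2}.$$

The bounds also hold for the Cramér–von Mises distance of a scalar output $Y$: integrate them over $\varphi=\mathbf 1_{\{Y\le y\}}$ against any fixed probability measure in $y$.

### 4.4. Gains and offsets only

A full matrix mixes different inputs of a component. At a logarithmic cost, it is enough for the scale and zero point of each scalar input to be generic.

**Theorem 3**

Suppose Assumption 1 holds on an open set $\mathcal O$ of diagonal calibrations. There is an estimator of the form (3), using at most $n$ offline runs per component, such that for almost every $\theta\in\mathcal O$,

$$\mathbb E(\hat\Psi-\Psi)^2=O\big(n^{-1}(\log n)^\gamma\big),$$

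where $\gamma$ depends only on $M$ and $d$.

*Proof*

We may assume $n=2^J$. Draw the $S_{m,j}$ independently and uniformly from $[-1,2]^{d_m}$, and put $\lambda_{m,j}(x)=3^{d_m}K_m(S_{m,j}-x)/n$. For the kernel, use Smolyak's construction [22]. With a univariate $h$, let $h^{(i)}=h_{2^{-i}/J}$ for $i\ge0$ and $h^{(-1)}=0$, and set

$$K_m=\sum_{i_1+\dots+i_{d_m}\le J}\ \bigotimes_r\big(h^{(i_r)}-h^{(i_r-1)}\big).$$

This kernel has integral one and support in $[-1/J,1/J]^{d_m}$. Lemma 2 holds with an extra factor $3^d$ in (5).

Write $\lesssim$ for inequality up to $C'$ times a power of $J$ whose exponent depends only on $M$ and $d$. Then $\|K_m\|_1\lesssim1$ and $\|K_m\|_\infty\lesssim n$. The transforms $\mathcal F(h^{(i)}-h^{(i-1)})(\eta)$ sum to one and are bounded by $C2^{-i/2}(1+|\eta|)^{1/2}$. Summing the omitted terms gives

$$|\mathcal FK_m(\eta)-1|^2\lesssim n^{-1}\prod_r(1+|\eta_r|).$$

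By (4) and Lemma 3, the squared bias has integral $\lesssim1/n$ over each compact box in $\mathcal O$, for large $J$.

Backward induction using (5) gives $\sup_z\mathbb E\hat V_m(z)^2\lesssim1$. By (4)–(6), the variance is therefore

$$\lesssim n^{-1}\sum_m\Big(\int\chi_m(\theta\oplus t)^{1/2}|\mathbf K(t)|\,dt\Big)^2 .$$

Minkowski's inequality and Assumption 1 show that its integral over the box is also $\lesssim1/n$. For large enough $\gamma$, the series $\sum_J2^JJ^{-\gamma}\,\mathbb E(\hat\Psi-\Psi)^2$ is thus integrable over the box, and hence finite almost everywhere. □

## 5. EXCEPTIONAL SYSTEMS

A *decomposed method with budget $n$* assigns each component to a team, which runs it at most $n$ times. A team may choose inputs using a shared random seed and its own earlier results. The final estimate may be any measurable function of the seed and all the results.

**Theorem 4**

(a) Let $r\ge1$ be an integer and let $M\ge5$ be odd. There is a family of $M$-component systems with common $\mu$, $\varphi$ and wiring, with $d=2$ and no private inputs, such that:

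- every target distribution is exactly uniform;
- every component is a smooth map of tori whose partial derivatives of orders $1,\dots,r$ are bounded by 8;
- every decomposed method with budget $n\le c(r)\,8^{M/(4r+2)}$ has mean-square error at least $1/2$ on some member.

(b) For each $d$ and $\sigma\le c(d)$, there is a family of three-component systems with $\max_m\chi_m\le C$ on $\Theta_\sigma$ and the following property. Every decomposed method with budget $n\le c(d)\,\sigma^{-d/2}$ has, on some member, mean-square error at least $1/8$ when averaged over $\Theta_\sigma$.

Here $c(r)$ and $c(d)$ are positive constants.

*Proof*

(a) All variables are taken modulo one, and $Z_0=(z_1,z_2)$ is uniform. Put $M=2D+3$, $\varepsilon=8^{-D}$ and $N=16n^2$. Let $(B_i)_{i\in\mathbb Z/N}$ be a smooth partition of unity on the circle, formed from translates by $i/N$ of a rescaled fixed bump, with at most two terms nonzero at any point.

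Draw $c_i$ independently and uniformly from $[0,4n]$, and draw $j$ uniformly from $\mathbb Z/N$. Put $\psi=\sum_ic_iB_i$. For $s\in\{0,1\}$, the first three components are

$$y_1=z_2+\varepsilon\psi(z_1),\qquad y_2=z_1+j/N,\qquad y_3=y_1-\varepsilon\psi(y_2-j/N)+s\varepsilon/2 .$$

Thus $y_3=z_2+s\varepsilon/2$. Pass $y_3$ through $D$ components that each multiply by 8, and pass $z_2$ through another $D$ such components. The final outputs $y,y'$ differ by $s/2$. For $\varphi=\cos2\pi(y-y')$, we get $\Psi=(-1)^s$.

All interface inputs are uniform. The derivatives of $\varepsilon\psi$ up to order $r$ are bounded by $\varepsilon n^{2r+1}$ times a constant depending on $r$. They are therefore at most $1/100$ when $c(r)$ is small.

Give the teams the following information, which determines their results. Team 2 learns $j$. Each run of Team 1 reveals at most two coefficients $c_i$. Each run of Team 3 reveals at most two coefficients $c_i'=c_{i-j}-s/2$. Let $I_1$ and $I_3$ be the revealed index sets. Call a record *good* if $(I_1+j)\cap I_3=\emptyset$ and every revealed $c_i'$ lies in $[0,4n-\tfrac12]$.

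Consider a reference experiment in which $c'$ is an independent copy of $c$. There $j$ is independent of $(I_1,I_3)$, so a good record has probability at least

$$1-\frac{4n^2}{N}-\frac{2n}{8n}=\frac12 .$$

A good record has the same density under the reference experiment, under $s=0$, and under $s=1$. Indeed, in each case its revealed coefficients are distinct independent variables, each with density $1/(4n)$ at the observed value.

Every estimate $e$ satisfies $\tfrac12[(e-1)^2+(e+1)^2]\ge1$. The mean-square error, averaged over $s$, $c$ and $j$, is therefore at least $1/2$.

(b) Let $N=\lfloor1/(16d(d+1)\sigma)\rfloor$. Divide the $d$-torus into $N^d$ cubes carrying independent uniform signs $c_i$. Let $Z_0$ be uniform, and draw $j$ uniformly from $(\mathbb Z/N)^d$.

Component 1 returns the sign of the cube containing $Z_0$. Component 2 returns $Z_0+j/N$ modulo one. Component 3 reads $Y_2$ and returns $(-1)^sc_{i-j}$ on cube $i$. Extend these maps periodically and take $\varphi=Y_1Y_3$. For small $\sigma$, the target densities are bounded by $C$ on $\Theta_\sigma$.

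A calibration moves each coordinate by at most $(d+1)\sigma$. Hence $\varphi=(-1)^s$ unless $Z_0$ lies within $2(d+1)\sigma$ of a cube face. That event has probability at most $4d(d+1)\sigma N\le1/4$. Thus $(-1)^s\Psi(\theta)\ge1/2$ throughout $\Theta_\sigma$.

Fix $\theta$. As in (a), records with $(I_1+j)\cap I_3=\emptyset$ have the same probabilities for both values of $s$. Their total probability is at least $1-n^2/N^d\ge1/2$. On these records, the squared error averaged over $s$ is at least $1/4$. Averaging over $\theta$ completes the proof. □

**The effect of calibration on family (a).** Extend its components periodically and calibrate them with $\sigma\le1/100$. The derivatives $\partial y_1/\partial z_2$, $\partial y_2/\partial z_1$ and $\partial y_3/\partial y_1$ remain in $[1/2,2]$. The densities of $(y_1,y_2)$ and $y_3$ are therefore bounded by an absolute constant.

Each later component is an affine map modulo one with slope at least 7. Suppose a density on $[0,1)$, extended by zero, has variation $v$. Its image has variation at most $v/7$ on the circle and supremum at most $1+v/7$. After extension by zero, its variation is at most $2+3v/7$; compare [23]. Successive images of the uniform density are thus bounded. By positivity, all target densities are bounded independently of $M$.

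Assumption 1 therefore holds, and (14) gives mean-square error at most $\delta^2$, averaged over $\Theta_\sigma$, with $O(M^5\sigma^{-2}\delta^{-2})$ runs per component. The same family has exponential cost at its nominal calibration and polynomial cost at a random nearby one.

## 6. CONCLUSION

For feed-forward systems with bounded interface inputs and a bounded quantity of interest, a local second-moment condition on the importance weights gives the Monte Carlo rate at almost every calibration. The components need only be measurable. For random calibrations, the effective sample sizes give a finite-sample error bound that is polynomial in the number of components when the interface dimension is fixed.

The results do not decide whether a particular calibration is exceptional, and systems designed around exact cancellations may be. Dimension still affects the sample size at which the Monte Carlo rate sets in: the cost of constant accuracy grows with a power of $1/\sigma$ between $d/2$ and $d$. Determining that power, deciding whether the logarithms in Theorem 3 are necessary, and treating feedback coupling are left for future work.
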